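\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\ECE}{\textup{ECE}}
\newcommand{\MAD}{\textup{ECCE-MAD}}
\newcommand{\RNG}{\textup{ECCE-R}}

\title{A short proof that cumulative metrics detect miscalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A forecaster who announces a 20\% chance of frost on many nights should see
frost on about a fifth of them. Metrics of calibration quantify such agreement,
either by sorting the predictions into bins or by accumulating the differences
between outcomes and predictions. Arrieta-Ibarra, Gujral, Tannen, Tygert, and Xu
proved that the cumulative metrics detect every fixed miscalibration, by
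identifying the almost-sure limits of the metrics and then showing that the
limits are positive. There is a much shorter route. A positive Riemann-Stieltjes
integral has a lower sum with a positive term. That term is an interval of scores
on which all predictions err in the same direction, and linearity of expectation
on this one interval finishes the proof. The argument uses no concentration
inequality, no law of large numbers, and not even independence. Short proofs of
the companion results, on perfect calibration and on binning, complete the
comparison between the two kinds of metrics.
\end{abstract}

\section{Introduction}

Suppose that 200 out of 1,000 predicted probabilities lie between 0.4 and 0.6,
and that each of these 200 understates the true probability of success by at
least 0.1. Those trials then yield, on average, at least 20 more successes than
predicted. If we sort all trials by predicted probability and keep a running
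total of outcome minus prediction, then the total climbs by 20 or more on average
along that stretch. Nothing in the other 800 trials can undo the climb's effect
on the range of the total. The point of this note is that the general case is no
harder than this example.

In general there are $n$ predicted probabilities, called ``scores,'' each paired
with a binary ``response.'' The empirical calibration errors (ECEs) compare
responses with scores inside bins. The empirical cumulative calibration errors
(ECCEs) are the maximum absolute value and the range of the running total,
divided by $n$. Arrieta-Ibarra et al.~\cite{source} showed that the expected ECEs
stay away from 0 whether or not the calibration is perfect, so long as narrow
bins hold boundedly many observations. The ECCEs, on the other hand, tend to 0
under perfect calibration and stay away from 0 otherwise. The last assertion,
their Theorem~11, is the culminating result of that paper, and we call it the
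main theorem. (Numbers of statements in~\cite{source} refer to the arXiv
version.)

The proof in~\cite{source} combines Hoeffding's inequality, a union bound, the
Borel-Cantelli Lemma, a uniform passage from sums to integrals, dominated
convergence, and differentiation of a Stieltjes integral. The closest later work
is that of Rossellini et al.~\cite{cutoff}, whose Proposition~4.1 uses empirical
process theory to obtain a rate of convergence for the range when the data are
independent and identically distributed. Related cumulative statistics appear
in~\cite{gupta}, \cite{nonbinary}, \cite{stute}, and~\cite{tygert}.
Both~\cite{source} and~\cite{cutoff} control the random error on all intervals of
scores at once. The proof of Theorem~\ref{main} below fixes a single interval in
advance and never estimates the random error at all.

The ingredients are familiar. The description of the range as a maximum over
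intervals is in~\cite{source} and underlies~\cite{cutoff}. That noise can only
inflate the expected value of a calibration error is well known for binned
estimates; see, for instance, \cite{kumar}. The contribution here is to notice
that the hypothesis of integrability already supplies an interval on which these
two remarks prove the theorem.

Section~\ref{methods} contains the proofs, Section~\ref{results} works through
two examples, and Section~\ref{conclusion} sums up. The appendix adds two
refinements on which none of those proofs depends.

\section{Methods}
\label{methods}

Subsection~\ref{defs} fixes notation, Subsection~\ref{perfect} treats perfect
calibration, Subsection~\ref{imperfect} treats imperfect calibration, and
Subsection~\ref{consequences} compares the two. The main theorem,
Theorem~\ref{main}, relies on the definitions alone, so a reader may go there
straight from Subsection~\ref{defs}. No proof invokes any result
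of~\cite{source}.

\subsection{Definitions}
\label{defs}

For each sample size $n$, the scores $0 \le S_1 < \dots < S_n \le 1$ are
deterministic, and the responses $R_1$, \dots, $R_n$ are independent Bernoulli
variates with $\E[R_k] = r(S_k)$. The function $r : [0,1] \to [0,1]$ does not
depend on $n$; the scores, responses, and bins may. All limits are as
$n \to \infty$. We write
\begin{equation}
g(s) = r(s) - s \qquad\text{and}\qquad v(s) = r(s)\,(1 - r(s)).
\end{equation}
Perfect calibration, the null hypothesis, is the case $r(s) = s$.

\subsubsection{Binned}

Split the scores into $m$ bins of consecutive scores. Bin $j$ has $n_j \ge 1$
observations, least score $t_j$, average score $\tilde{S}_j$, and average
response $\tilde{R}_j$. Set $t_0 = 0$ and $t_{m+1} = 1$, and let
$h = \max_{0 \le j \le m} (t_{j+1} - t_j)$ be the greatest width. The step
function $\nu$ equals $n_j$ on $[t_j, t_{j+1})$ for $j \ge 1$ and equals $n_1$ on
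$[0, t_1)$. The binned metrics are
\begin{equation}
\ECE^p = \sum_{j=1}^m (t_{j+1} - t_j)\, |\tilde{R}_j - \tilde{S}_j|^p
\end{equation}
for $p = 1$ and $p = 2$. Since $|\tilde{R}_j - \tilde{S}_j| \le 1$, we have
$\ECE^1 \ge \ECE^2$.

\subsubsection{Cumulative}

Let $C_0 = 0$ and $C_k = \frac{1}{n} \sum_{j=1}^k (R_j - S_j)$. The cumulative
metrics are
\begin{equation}
\MAD = \max_{0 \le k \le n} |C_k| \qquad\text{and}\qquad
\RNG = \max_{0 \le k \le n} C_k - \min_{0 \le k \le n} C_k.
\end{equation}
Directly from these definitions, $\MAD \le \RNG$ and, for all $k$ and $\ell$,
\begin{equation}
\label{compare}
2 \cdot \MAD \ge \RNG \ge |C_\ell - C_k|.
\end{equation}
We denote by $F_n(t)$ the fraction of the $n$ scores that are at most $t$.

Given a cumulative distribution function $F$ and a partition
$0 = x_0 < \dots < x_q = 1$, the lower sum of a bounded function $f$ is
\begin{equation}
\label{lower}
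\sum_{i=1}^q \bigl( F(x_i) - F(x_{i-1}) \bigr) \inf_{[x_{i-1}, x_i]} f,
\end{equation}
and the upper sum has $\sup$ in place of $\inf$. Riemann-Stieltjes integrability
means that the supremum of the lower sums equals the infimum of the upper sums;
the common value is $\int_0^1 f \, dF$. (Integrability defined via tagged
partitions implies this property, with the same value.) The integral is linear,
continuous functions are integrable, and so is the positive part of an
integrable function~\cite[Theorems~6.8, 6.11, and~6.12]{rudin}.

\subsection{Perfectly calibrated responses}
\label{perfect}

Under the null hypothesis the metrics measure only noise. This subsection
determines how much. Both of its theorems allow a general $r$, as doing so costs
nothing.

\subsubsection{Binned}

The next theorem contains Theorems~1 and~8 of~\cite{source}, which equate the
lower limits of the two terms in~(\ref{formula}). The split into bias and
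variance is the same as there; a pointwise limit replaces the manipulation of
Riemann sums.

\begin{theorem}
\label{binned}
If $r$ is piecewise continuous and $h \to 0$, then
\begin{equation}
\label{formula}
\E[\ECE^2] - \int_0^1 \left( g(s)^2 + \frac{v(s)}{\nu(s)} \right) ds \to 0.
\end{equation}
\end{theorem}

\begin{proof}
We have $\E[\ECE^2] = \int_0^1 e_n(s) \, ds$, where $e_n = 0$ on $[0, t_1)$ and
\begin{equation}
e_n(s) = \E\bigl[ (\tilde{R}_j - \tilde{S}_j)^2 \bigr]
= (\tilde{g}_j)^2 + \frac{\tilde{v}_j}{\nu(s)}
\end{equation}
on $[t_j, t_{j+1})$; here $\tilde{g}_j$ and $\tilde{v}_j$ are the averages of $g$
and $v$ over the scores in bin $j$. Fix a point $s$ in $(0,1)$ at which $r$ is
continuous. Once $h < s$, this point belongs to $[t_j, t_{j+1})$ for some bin
$j$, whose scores are all within $h$ of $s$. Hence $\tilde{g}_j \to g(s)$ and
$\tilde{v}_j \to v(s)$. As $\nu \ge 1$, the uniformly bounded functions
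$e_n - g^2 - v/\nu$ tend to 0 at all but finitely many points, and bounded
convergence gives~(\ref{formula}).
\end{proof}

Taking $r(s) = s$ and recalling that $\ECE^1 \ge \ECE^2$ gives the noise floor,
Corollaries~2 and~4 of~\cite{source}.

\begin{corollary}
\label{floor}
If the calibration is perfect, $h \to 0$, and $\nu \le N$ on an interval $(a,b)$,
where $N$ and $a < b$ do not depend on $n$, then
$\liminf \E[\ECE^p] \ge \frac{1}{N} \int_a^b s(1-s) \, ds > 0$ for $p = 1, 2$.
\end{corollary}

\subsubsection{Cumulative}

The next theorem implies Corollary~7 of~\cite{source}, which says that the ECCEs
converge to 0 under the null hypothesis. It avoids the convergence to Brownian
motion that~\cite{source} imports from~\cite{tygert}, along with the attendant
condition on the scores. The bound is a case of an inequality of Dubins and
Schwarz~\cite{dubins-schwarz} (see~\cite{diameter} for a better constant). We
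prove it by squaring Lindley's recursion~\cite{lindley}, as
Kingman~\cite{kingman} did for queues.

\begin{theorem}
\label{noise}
The centered sums $W_k = C_k - \E[C_k]$, for $0 \le k \le n$, satisfy
$\E[\max_k W_k - \min_k W_k] \le 1/\sqrt{n}$. In particular, under perfect
calibration, $\E[\MAD] \le \E[\RNG] \le 1/\sqrt{n}$.
\end{theorem}

\begin{proof}
Let $D_k = \max_{0 \le j \le k} W_j - W_k$ and $X_k = (R_k - r(S_k))/n$, so that
$D_0 = 0$ and $D_k = \max(D_{k-1} - X_k, 0)$. The variate $X_k$ is independent of
$D_{k-1}$, with mean 0 and variance at most $1/(4n^2)$. Thus
$\E[D_k^2] \le \E[D_{k-1}^2] + 1/(4n^2)$, and
\begin{equation}
\E\bigl[\max_k W_k\bigr] = \E[D_n] \le \sqrt{\E[D_n^2]} \le \frac{1}{2\sqrt{n}}.
\end{equation}
Adding the same bound for $-W_k$ proves the claim.
\end{proof}

\subsection{Imperfectly calibrated responses}
\label{imperfect}

This subsection bounds the expected metrics from below when $r(s)$ differs from
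$s$.

\subsubsection{Binned}

Dropping the nonnegative term $v/\nu$ from~(\ref{formula}) gives Corollaries~9
and~10 of~\cite{source}.

\begin{corollary}
\label{binnedalt}
If $r$ is piecewise continuous, $\int_0^1 g(s)^2 \, ds > 0$, and $h \to 0$, then
$\liminf \E[\ECE^p] \ge \int_0^1 g(s)^2 \, ds > 0$ for $p = 1, 2$.
\end{corollary}

\subsubsection{Cumulative}

Here is the main theorem. Theorem~11 of~\cite{source} draws the same conclusion
under the further assumptions that $F_n$ converges uniformly, that $r(0) = 0$,
and that $r(1) = 1$.

\begin{theorem}
\label{main}
Let $F_n$ converge pointwise to a cumulative distribution function $F$. Let $r$
be Riemann-Stieltjes integrable with respect to $F$, with
$\int_0^1 |r(s) - s| \, dF(s) > 0$. Then
\begin{equation}
\liminf \E[\MAD] > 0 \qquad\text{and}\qquad \liminf \E[\RNG] > 0.
\end{equation}
\end{theorem}

\begin{proof}
The functions $\max(g, 0)$ and $\max(-g, 0)$ add up to $|g|$, so one of them has
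a positive integral. It therefore has a positive lower sum~(\ref{lower}), and
that sum has a positive term. In other words, there are $c > 0$ and an interval
$[a,b]$ with $F(b) > F(a)$ such that either $g \ge c$ throughout $[a,b]$ or
$g \le -c$ throughout $[a,b]$. Taking $k = n F_n(a)$ and $\ell = n F_n(b)$
in~(\ref{compare}) gives
\begin{equation}
\label{key}
2 \E[\MAD] \ge \E[\RNG] \ge \bigl| \E[C_\ell - C_k] \bigr|
= \Biggl| \frac{1}{n} \sum_{a < S_j \le b} g(S_j) \Biggr|
\ge c \, \bigl( F_n(b) - F_n(a) \bigr).
\end{equation}
The right-hand side converges to $c \, (F(b) - F(a)) > 0$.
\end{proof}

The only property of the responses used in this proof is $\E[R_j] = r(S_j)$. The
theorem thus holds for arbitrarily dependent responses, and for non-binary
responses such as those of~\cite{nonbinary}. Ties among the scores are harmless,
too.

\subsection{Consequences}
\label{consequences}

The comparison made in~\cite{source} now follows. If narrow bins hold boundedly
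many observations on some fixed interval, then the expected ECEs stay away from 0
under both hypotheses, by Corollaries~\ref{floor} and~\ref{binnedalt}. The
expected ECCEs tend to 0 under the null hypothesis and stay away from 0 under the
alternative, by Theorems~\ref{noise} and~\ref{main}.

For an explicit significance test, pick either ECCE and reject perfect
calibration when it exceeds $n^{-1/4}$. By Theorem~\ref{noise} and Markov's
inequality, a false rejection has probability at most $n^{-1/4}$. Under an
alternative as in Theorem~\ref{main}, with independent responses, the single
variate $C_\ell - C_k$ in~(\ref{key}) has variance at most $1/(4n)$, while its
mean stays away from 0. By Chebyshev's inequality and~(\ref{compare}), the power
of the test tends to 1. Theorem~\ref{blind} in the appendix gives the opposite
conclusion for the ECEs, against a suitable alternative.

\section{Results and discussion}
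\label{results}

Two examples show what the bounds give and what they require. Both use the scores
$S_k = k/n$, for which $F(s) = s$.

First, let $r(s) = 0$ for $s \le 1/2$ and $r(s) = 1$ for $s > 1/2$. Then
$g \le -1/4$ on $[1/4, 1/2]$, so~(\ref{key}) gives $\E[\RNG] \ge 1/16$ whenever 4
divides $n$. This exceeds the null bound $1/\sqrt{n}$ as soon as $n > 256$. (The
true limit is $1/8$.) With one observation per bin, Theorem~\ref{binned} shows
that $\E[\ECE^2]$ tends to $1/12$ for this $r$ and to $1/6$ under perfect
calibration. The binned metric ranks the two cases in the wrong order.

Second, let $r(s) = s$ for rational $s$ and $r(s) = 0$ otherwise. The Lebesgue
integral of $|g|$ is $1/2$. Yet every score is rational, so the responses are
perfectly calibrated and the expected ECCEs tend to 0. Theorem~\ref{main} is
therefore false with Lebesgue integrability in place of Riemann-Stieltjes
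integrability. The hypothesis that produces the interval $[a,b]$ cannot simply be
dropped.

\section{Conclusion}
\label{conclusion}

Under the hypotheses of the main theorem, miscalibration always includes an
interval that carries a positive share of the scores and on which the error has
one sign and stays away from 0. The expected running total moves steadily across
that interval, and this alone keeps the expected cumulative metrics away from 0.
Independence matters only for the complementary task of showing that the noise
is small, and second moments suffice for that.

\appendix
\section{Additional results}

The original proof of the main theorem finds the limits of the ECCEs along the
way. The first theorem of this appendix recovers those limits in mean, and hence
the limits of the expected values. (Almost-sure convergence, an intermediate step
in~\cite{source}, is neither needed nor reproved here.)

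\begin{theorem}
In the setting of Theorem~\ref{main}, with independent responses and distinct
scores, suppose that $\delta_n = \sup |F_n - F| \to 0$, and let
$G(t) = \int_0^t g \, dF$. Then $\MAD \to \sup |G|$ and
$\RNG \to \sup G - \inf G$ in mean.
\end{theorem}

\begin{proof}
Let $G_n(t) = \E[C_{n F_n(t)}]$. Given $\varepsilon > 0$, choose a partition,
with $q$ cells say, whose upper and lower sums for $g$ differ by at most
$\varepsilon$. The same holds for the partition truncated to $[0,t]$. The
truncated sums enclose $G(t)$. With $F_n$ in place of $F$ they enclose
$G_n(t) - G_n(0)$, and this replacement moves each by at most $2q\delta_n$. Since
$|G_n(0)| \le 1/n$, we get $\sup |G_n - G| \le \varepsilon + 2q\delta_n + 1/n$.
Together with Theorem~\ref{noise}, this shows that
$\sup_t |C_{n F_n(t)} - G(t)| \to 0$ in mean. As $C_0 = G(0) = 0$, each metric
differs from its asserted limit by at most twice this supremum.
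\end{proof}

Subsection~2.4 of~\cite{source} infers from the noise floor that the ECEs miss
some alternatives. The second theorem gives a precise form of that inference. The
bias of the squared error as an obstacle to testing is also studied by Lee et
al.~\cite{tcal}, who remove it by debiasing.

\begin{theorem}
\label{blind}
Let $h \to 0$, and let $\nu \le N$ on a nonempty open interval $J \subset (0,1)$
for all $n$. Then there is a piecewise continuous $r$ with
$\int_0^1 g(s)^2 \, ds > 0$ such that, for both $p = 1$ and $p = 2$, tests of any
fixed level $\alpha < 1$ that reject when $\ECE^p$ exceeds a deterministic
threshold (which may depend on $n$) have power tending to 0 against $r$.
\end{theorem}

\begin{proof}
Let $f(u) = \E[|Y/M - s|^p]$, where $0 < s < 1$ and $Y$ is binomial with $M$
trials and success probability $u$. We claim that $f'(s)$ has the sign of
$1 - 2s$. For $p = 2$, we have $f(u) = (u-s)^2 + u(1-u)/M$, so
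$f'(s) = (1-2s)/M$. For $p = 1$, let $B$ be binomial with $M - 1$ trials and
success probability $s$, let $k = \lfloor Ms \rfloor$, and let
$\beta = \Pr(B = k)$. Then
\begin{equation}
\label{derivative}
f'(s) = \E\bigl[ |B + 1 - Ms| - |B - Ms| \bigr]
= 1 - 2 \Pr(B < k) - 2 (Ms - k) \beta.
\end{equation}
The middle expression is continuous in $s$ and vanishes at $s = 1/2$ by symmetry.
For $k < Ms < k+1$, the derivatives of $\Pr(B < k)$ and $\beta$ with respect to
$s$ are $-k\beta/s$ and $\beta \, (k - (M-1)s)/(s(1-s))$. The right-hand side
of~(\ref{derivative}) thus has derivative
$-2\beta \, (Ms - k)(k + 1 - Ms)/(s(1-s)) < 0$, which proves the claim.

Fix $s \ne 1/2$ in $J$. By the claim, some $u$ slightly farther from $1/2$ than
$s$ satisfies $f(u) < f(s)$ for all $M \le N$ and both values of $p$. For a bin
of given size, $\E[|\tilde{R}_j - \tilde{S}_j|^p]$ is a continuous function of
the scores and the success probabilities. So there are $\eta > 0$ and
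$[a,b] \subset J$, with $a < s < b$, such that changing every success probability
from the score to $u$ lowers this expected value by at least $\eta$ for any bin
consisting of at most $N$ scores in $[a,b]$.

Let $r = u$ on $[a,b]$, and let $r$ be the identity elsewhere. The bins inside
$[a,b]$ have total width at least $b - a - 2h$, and the other affected bins have
total width at most $4h$. Hence $\E[\ECE^p]$ is smaller under $r$ than under the
null hypothesis by at least $\eta \, (b - a - 2h) - 4h$, which has a positive
limit. Under either hypothesis, independence of the bins bounds the variance of
$\ECE^p$ by $\sum_j (t_{j+1} - t_j)^2 \le h$. By Chebyshev's inequality, $\ECE^p$
exceeds the midpoint of its two expected values with probability tending to 1
under the null hypothesis and to 0 under $r$. A threshold of level $\alpha < 1$
must eventually lie above that midpoint, so the power tends to 0.
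\end{proof}

\end{document}
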